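# The Throughput Cost of Computation Time in Large MIMO Downlinks with Gauss–Markov Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler that needs many iterations to solve its max-weight problem faces a channel that moves while it computes. Earlier work tunes how long a solver runs on a frozen channel snapshot. We determine, for one family of networks, how well any algorithm can do.

The network is a downlink whose users share one transmit beam and together have no more antennas than the base station. Rates are proportional to received power. The fading is Rayleigh and Gauss–Markov, with a fraction $\delta$ of its variance renewed per slot. The scheduler accesses the channel matrix through one forward and one backward matrix–vector product per slot and processor. We let the arrays grow first, and then let $\delta\to0$.

With one processor, the smallest possible loss in the scaling of the capacity region is asymptotic to $c\,\delta\log^2(1/\delta)/(2\pi^2)$, where $c$ is an explicit function of the antenna ratio. A tracking policy with heavy-tailed memory attains it. With a large enough fixed number of processors, the smallest loss is asymptotic to $c\,\delta\log(1/\delta)$. Policies that restart a solver from scratch on snapshots lose at least $(1-o(1))c\,\delta^{2/3}$, however their bounded runtime is tuned.

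## I. Introduction

Generalized Max-Weight Matching (GMWM) scheduling [2] supports the whole capacity region of a wireless network, provided an optimization problem is solved in every slot. Lotfinezhad, Liang and Sousa [1] observed that solving it takes time, during which the channel changes. A longer search gives a better answer to an older problem. Their Dynamic Control Policy (DCP) divides time into frames, hands a channel snapshot to a given solver in each frame, and learns a good frame length.

Their analysis concerns one solver and one way of using it. It leaves open how much throughput *must* be lost because computation takes time, and whether frames are the right way to organize the computation. Answering these questions requires a converse over all algorithms, including those that have run for an unlimited time and remember everything.

We give such a converse, and a policy that meets it to first order, for a GMWM problem that is a top-eigenvector problem. A base station with a large array chooses one beam for several users, who together have no more antennas than it does. Rates are linear in received power, and the fading is Rayleigh and Gauss–Markov with innovation variance $\delta$. A slot is the time needed to multiply by the channel matrix and then by its adjoint. The scheduler accesses the matrix only through these products.

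As the arrays grow and then $\delta\to0$, the stable scaling of the capacity region falls short of one by $c_\beta$ times the following amounts. Here $c_\beta$ depends only on the antenna ratio.

| Policies | Loss divided by $c_\beta$ |
|---|---|
| Frames with a solver restarted from scratch | at least $(1-o(1))\,\delta^{2/3}$ |
| Best policy with one processor | $(1+o(1))\,\delta\log^2(1/\delta)/(2\pi^2)$ |
| Best policy with a large fixed number of processors | $(1+o(1))\,\delta\log(1/\delta)$ |

In this model, therefore, the tradeoff faced by restarted frames is not fundamental. A single processor, used differently, comes within a logarithmic factor of any fixed number of processors.

Section II discusses earlier work. Sections III and IV describe the model and the policy. Section V states the theorem, and Section VI gives two examples. Proofs are in the appendices.

## II. Related Work

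For constant channels, pick-and-compare scheduling spreads the GMWM computation over time without losing throughput [3]. Under fading, this can be done by storing a schedule for each channel state [4]. With limited memory or limited update speed, particular policies are known to support a fraction of the capacity region [5], [6]. The closest work is [1], which introduced the runtime as a control variable. Its tightness result concerns DCP itself and does not bound other policies.

Beams can be computed by power iterations, either in a processor or over the air with ping-pong pilots [7], and momentum accelerates these iterations [8]. Tracking guarantees are known for drifting principal components with a spectral gap [9], and for decremental rank-one updates [10]. Lower bounds are known for first-order tracking of adversarial strongly convex problems [11], and for matrix–vector algorithms on a fixed matrix [12], [13]. In our setting the spectral gap vanishes and every update has full rank. We know of no earlier determination of the optimal tracking loss in this setting, even up to constants.

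We borrow several tools.

- Gaussian conditioning and the correction terms in our recursion come from approximate message passing [14], [15].
- The parallel scheme uses orthogonal increments, as in [16].
- The nuclear norm of a triangular summation matrix also yields lower bounds for private continual counting [17]. We estimate it with the Hilbert matrix, as in [18].
- The design of our filter was guided by Bode's relation between gain and phase.

## III. Network Model

### A. Queueing

A base station with $n$ antennas serves a fixed number $N$ of users. User $i$ has $m_i$ antennas, where $m_i/n\to\beta_i>0$. We assume
$$\beta=\sum_i\beta_i\le1 .$$
The channel state $H_t$ is an $m\times n$ matrix, with $m=\sum_i m_i$. Let $\Pi_i$ project onto the coordinates of user $i$. The schedule is a unit vector $v_t\in\mathbb C^n$, called the beam, and the rates are
$$D_i(t)=\|\Pi_iH_tv_t\|^2 .$$
These are the low-SNR rates when users share one beam, are separated by orthogonal codes, and use maximum-ratio combining.

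The queues start empty and satisfy
$$\mathbf X(t+1)=(\mathbf X(t)-\mathbf D(t))_++\mathbf A(t).$$
Arrivals are i.i.d. with mean $\mathbf a$, bounded by a fixed constant, and independent of the channel.

### B. Channel State Process

Call an $m\times n$ matrix *standard* if its entries are independent $\mathcal{CN}(0,1/n)$. The channel is the stationary process
$$H_t=\rho H_{t-1}+\sqrt\delta\,W_t,\qquad \rho=\sqrt{1-\delta},$$
where the $W_t$ are independent and standard.

### C. Capacity Region

Define the convex set
$$\Gamma=\Big\{\mathbf a\ge0:\ \sum_i\big(\sqrt{a_i}-\sqrt{\beta_i}\big)_+^2\le1\Big\},$$
and let $\mathcal B=\{\mathbf b\ge0:\sum_i\beta_ib_i^2=1\}$. For $\mathbf b\in\mathcal B$, put $\bar b=\sum_i\beta_ib_i\le\sqrt\beta$.

For nonzero $\mathbf X\ge0$, there is a unique $g\in(0,1/\max_iX_i)$ for which $b_i=gX_i/(1-gX_i)$ defines a point $\mathbf b(\mathbf X)\in\mathcal B$. At $a_i=\beta_i(1+b_i)^2$, the function defining $\Gamma$ has gradient $g\mathbf X$. Hence
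$$\chi(\mathbf X):=\max_{\mathbf a\in\Gamma}\mathbf X\cdot\mathbf a=\sum_iX_i\beta_i(1+b_i)^2=\frac{1+\bar b}{g}. \tag{1}$$

The GMWM value is $\lambda_{\max}(\sum_iX_iH_t^*\Pi_iH_t)$. By [20], [21], it converges to
$$\min_{0<g<1/\max_i X_i}\Big[\frac1g+\sum_i\frac{\beta_iX_i}{1-gX_i}\Big],$$
which equals (1). Thus $\Gamma$ is the large-array capacity region when computation is instantaneous. Its sum-rate point is
$$a_i^\circ=\beta_i(1+\beta^{-1/2})^2,\qquad \sum_ia_i^\circ=(1+\sqrt\beta)^2 .$$

## IV. Long-Memory Tracking Policy

### A. Algorithms Approximating the GMWM Problem

A *policy with $P$ processors* acts as follows in slot $t$.

1. It chooses $v_t$ and $P$ forward queries $q\in\mathbb C^n$, and receives the products $H_tq$.
2. It chooses $P$ backward queries $u\in\mathbb C^m$, and receives the products $H_t^*u$.

It also sees the arrivals, and the backlogs rounded down to whole packets. Memory, randomness and all other computation are free. The products may be computed by a processor or measured with noiseless pilots.

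Our converses allow more: a query in slot $t$ may be answered for all matrices $H_s$, $s\le t$, at once. They therefore cover solvers that work on stored or filtered snapshots.

A *cold-start frame policy* has a list of solvers and a maximum age $d_{\max}$. Neither the length of the list nor $d_{\max}$ depends on $n$. After start-up, each beam $v_t$ is the output of a listed solver started in slot $t-d$, for some $1\le d\le d_{\max}$. That solver was given only the rounded backlog and fresh randomness, and made at most $d$ forward and $d$ backward queries to the snapshot $H_{t-d}$. The choice of solver and of $d$ is unrestricted. This class includes DCP with the first or second method of [1, Sec. IV-B].

### B. Tracking Policy and Scheduling

Fix $\mathbf b\in\mathcal B$ and a unit vector $e\in\mathbb C^n$, and let $Y=\sum_ib_i\Pi_i$. A *run* with real weights $w_{t,s}$ starts in slot $0$ and computes
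$$
\begin{aligned}
q_t&=e+\sum_{0\le s<t}w_{t,s}z_s,\\
u_t&=Y\Big(H_tq_t-\sum_{0\le s<t}w_{t,s}\rho^{t-s}u_s\Big),\\
z_t&=H_t^*u_t-\bar b\,q_t,\qquad v_{t+1}=z_t/\|z_t\|.
\end{aligned}\tag{2}
$$
A run needs one processor and always uses the current channel.

The Long-Memory Tracking (LMT) policy has a small parameter $\varepsilon\in(0,1)$. Put
$$J=\lceil\delta^{-1/2}\rceil,\qquad \Lambda=(1+\varepsilon)\log J,\qquad \tau(x)=\frac{\Lambda}{\Lambda-\log x},$$
with natural logarithms, and
$$h_{j+1}=\frac{\tau(j)^2}{\Lambda j^2}\quad(1\le j\le J),\qquad h_1=1-\sum_{j=1}^Jh_{j+1}. \tag{3}$$
All other $h_j$ vanish. Since $1\le\tau\le(1+\varepsilon)/\varepsilon$ on $[1,J]$, we have $h_1=1-O(1/\Lambda)$. Thus $h$ is a probability distribution for small $\delta$. LMT uses $w_{t,s}=\gamma h_{t-s}$, with $\gamma$ defined in Section V-B.

Time is divided into *blocks* of fixed length, and the run is restarted in every block. Blocks are grouped into *rounds*. At the start of a round, the policy takes the point of a fixed finite net of $\mathcal B$ nearest to $\mathbf b(\lfloor\mathbf X\rfloor)$, or any point if $\lfloor\mathbf X\rfloor=0$. It uses this point throughout the round.

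## V. Performance Analysis

### A. Definitions

A policy *stabilizes* $\mathbf a$ if $\sup_t\Pr(\|\mathbf X(t)\|>x)\to0$ as $x\to\infty$. As in [1], we measure performance by the scaled regions $\theta\Gamma$.

We write $o_n(1)$ for a quantity that tends to zero in probability as $n\to\infty$, with all other parameters fixed. For vectors and operators, this refers to the norm. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\delta\to0$, and their constants may depend on $\varepsilon$.

### B. Auxiliary Functions and Their Properties

Let
$$c_\beta=\frac{\sqrt\beta}{(1+\sqrt\beta)^2},\qquad \ell_1=\frac{\delta\log^2(1/\delta)}{2\pi^2},\qquad \ell_\infty=\delta\log(1/\delta).$$
For $d\in\mathbb Z$, define
$$c(d)=(1-\delta)^{|d|},\qquad K(d)=\sum_{j-k=d}h_jh_k,\qquad f_0\equiv1,\qquad f_{l+1}=K*(cf_l).$$

Each $f_l$ is nonnegative and positive definite, so $f_l\le f_l(0)$. It follows that $f_{l+l'}(0)\le f_l(0)f_{l'}(0)$. By Fekete's lemma, $f_l(0)\ge\lambda_0^l$, where $\lambda_0=\lim_l f_l(0)^{1/l}\ge K(0)>0$. The series $\sum_l\gamma^{2l}f_l(0)$ therefore increases continuously from $1$ to $\infty$ on $0\le\gamma^2<1/\lambda_0$. We choose $\gamma>0$ so that it equals $1/\delta$.

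The function $C=\delta\sum_l\gamma^{2l}f_l$ is then positive definite, and
$$C=\delta+\gamma^2K*(cC),\qquad 0<C\le C(0)=1. \tag{4}$$

### C. Main Theorem

**Theorem 1.** *Consider the network of Section III, with $\beta\le1$, and the policies of Section IV-A. For every $\eta\in(0,1)$, there is $\delta_0>0$ such that the following hold for each $\delta<\delta_0$ and all sufficiently large $n$.*

*(a) LMT, with one processor and suitable parameters, stabilizes every $\mathbf a\in\big(1-(1+\eta)c_\beta\ell_1\big)\Gamma$.*

*(b) No policy with one processor stabilizes $\big(1-(1-\eta)c_\beta\ell_1\big)\mathbf a^\circ$.*

*(c) For some $P$ independent of $n$, a policy with $P$ processors stabilizes every $\mathbf a\in\big(1-(1+\eta)c_\beta\ell_\infty\big)\Gamma$. For every fixed $P$, no policy with $P$ processors stabilizes $\big(1-(1-\eta)c_\beta\ell_\infty\big)\mathbf a^\circ$.*

*(d) No cold-start frame policy stabilizes $\big(1-(1-\eta)c_\beta\delta^{2/3}\big)\mathbf a^\circ$.*

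*The threshold for $n$ may depend on $\delta$ and $\eta$. In (c) it may also depend on $P$, and in (d) on $d_{\max}$ and the number of solvers.*

The proof is in Appendix A.

### D. Discussion

*1) Intuitive explanation of the logarithms.* The following picture is not used in the proof. Channel changes must be corrected on every time scale between $1$ and $\delta^{-1/2}$, a range of order $\log(1/\delta)$ octaves. An octave that receives a fraction $x\le1$ of a processor costs about $\delta/x$. A dedicated processor per octave gives one logarithm, and sharing a single processor gives the second.

*2) Comparison with frame-based policies.* By (a) and (d), cold-start frames lose more than LMT by a factor of order at least $\delta^{-1/3}/\log^2(1/\delta)$. Warm-started frames, the third and fourth methods of [1], are covered by (b) but not by (d).

*3) Scope.* The converses count matrix–vector products. They do not bound algorithms that operate freely on matrix entries. We give no rate of convergence in $n$, and the relative error terms in $\delta$ decay slowly.

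*4) Delay and implementation.* LMT needs $\delta$ and the antenna ratios, but not the arrival rates. It stores $O(\delta^{-1/2})$ vectors. Its blocks and rounds are long, and we make no claim about delay.

## VI. Case Studies

Both examples are evaluations of Theorem 1.

For a single $n\times n$ link, the capacity is $4$ and $c_\beta=1/4$. One processor supports a rate of $4-(1+o(1))\ell_1$ and no more. The number of iterations per coherence time is of order $1/\delta$. A relative loss of $x$ therefore requires $\Theta(x^{-1}\log^2(1/x))$ iterations per coherence time, whereas cold-start frames require $\Omega(x^{-3/2})$.

For two users with $n/8$ antennas each, $\mathbf a^\circ=(9/8,9/8)$ and $c_\beta=2/9$. The best scaling of $\Gamma$ with one processor is
$$1-(1+o(1))\,\frac{\delta\log^2(1/\delta)}{9\pi^2}.$$

## VII. Conclusion

For a large shared-beam downlink with Gauss–Markov fading and matrix–vector access, we have found the first-order throughput cost of computation time, both for one processor and for many. The optimal policies feed the changing channel into an ongoing computation. Restarting on snapshots is polynomially worse. The optimal loss for smoother fading processes and for combinatorial schedules remains open.

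## Appendix A: Proof of Theorem 1

The lemmas cited here are proved in Appendix B.

### Proof of part (a)

Lemma 2 expresses the rates of a run through its *defect*
$$\mathcal E_t=\lim_{n\to\infty}\|q_t-z_t\|^2/\|q_t\|^2 .$$
We show that $\mathcal E=\lim_t\mathcal E_t$ is at most about $\ell_1$.

**Step 1: a spectral formula.** By Lemma 2, the limits $C(t,s)=\lim_n\langle q_t,q_s\rangle$ satisfy
$$C(t,s)=1+\gamma^2\sum_{j\le t,\ k\le s}h_jh_k\,c(t-j-s+k)\,C(t-j,s-k).$$
Iterating and using monotone convergence gives $C(t+d,t)\to C(d)/\delta$ as $t\to\infty$. Hence
$$\mathcal E=2-2\gamma\sum_jh_jc(j)C(j).$$

Let $\mu$ and $\nu$ be the probability measures on $[-\pi,\pi]$ with Fourier coefficients $C$ and $cC$, respectively. Let $\hat h(\omega)=\sum_jh_je^{ij\omega}$. By (4), $\mu$ equals $\gamma^2|\hat h|^2\nu$ plus a mass $\delta$ at the origin. Consequently $\gamma^2\ge1-\delta$, and
$$\mathcal E=\delta+\int|1-\gamma\hat h|^2\,d\nu. \tag{5}$$

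**Step 2: $\gamma$ is close to one.** Consider the symmetric nonnegative kernel $\gamma^2\sqrt{c(d)}\,K(d-d')\sqrt{c(d')}$. By (4), it maps the positive function $\sqrt c\,C$ to a smaller function. By Schur's test, its norm on $\ell^2(\mathbb Z)$ is at most one.

Apply this to $p/\sqrt c$, where $p(d)=(1-|d|/w)_+$ and $w=\lceil J\Lambda^{-1/3}\rceil$. We obtain
$$\gamma^2\langle p,K*p\rangle\le\frac{\|p\|^2}{1-\delta w}.$$
We also have $\|p-p(\cdot+d)\|^2=O(d^2/w^2)\|p\|^2$ and $\sum_dd^2K(d)=O(J/\Lambda)$. Therefore
$$\langle p,K*p\rangle\ge\big(1-O(J/(\Lambda w^2))\big)\|p\|^2,$$
and
$$\zeta:=(\gamma^2-1)_+=O(\Lambda^{-1/3}/J). \tag{6}$$

**Step 3: moments of $\nu$.** Put
$$\omega_1=\Lambda^{3/4}/J,\qquad \kappa=1-|\hat h|^2,\qquad \psi(\omega)=\sum_{j=1}^J\frac{1-\cos j\omega}{j^2}.$$
The corresponding infinite series sums to $\pi|\omega|/2-\omega^2/4$, so
$$\frac{\pi|\omega|}2-\frac{\omega^2}4-\frac2J\le\psi(\omega)\le\frac{\pi|\omega|}2. \tag{7}$$
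In $\kappa=\sum_{j,k}h_jh_k(1-\cos(j-k)\omega)$, keep only the terms with $j=1$ or $k=1$. This gives
$$\kappa(\omega)\ge\frac{2h_1}\Lambda\sum_{j=1}^J\tau(j)^2\,\frac{1-\cos j\omega}{j^2}. \tag{8}$$
For $|\omega|\ge\omega_1$, it follows that $\kappa\ge|\omega|/(2\Lambda)$. By (6), $\zeta=o(\kappa)$ uniformly on this range.

Let $\varphi(\omega)=\sum_{d=1}^J\varphi_d(1-\cos d\omega)$ with $\varphi_d\ge0$. Since $\varphi(0)=0$,
$$\int\varphi\,(\kappa-\zeta)\,d\nu\le\int\varphi\,d\nu-\int\varphi\,d\mu=\sum_d\varphi_d(1-c(d))C(d)\le\delta\sum_dd\,\varphi_d.$$
Hence
$$(1-o(1))\int_{|\omega|\ge\omega_1}\varphi\kappa\,d\nu\le\delta\sum_dd\,\varphi_d+\zeta\max_{|\omega|\le\omega_1}\varphi .$$
Take $\varphi=\psi$, noting that $\zeta\omega_1=O(\delta\Lambda^{5/12})$. Then take $\varphi=1-\cos\omega$. The two choices give
$$\int_{|\omega|\ge\omega_1}\psi\kappa\,d\nu\le(1+o(1))\,\delta\log J,\qquad \nu(|\omega|\ge\varepsilon)=O(\delta\Lambda). \tag{9}$$

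**Step 4: the integral of $|1-\hat h|^2$.** By (9), the range $|\omega|\ge\varepsilon$ contributes $O(\delta\Lambda)$. Since $\sum_jjh_j=O(1)$, the range $|\omega|\le\omega_1$ contributes $O(\omega_1^2)=O(\delta\Lambda^{3/2})$. Both are $o(\ell_1)$.

On the remaining range, let $x=1/|\omega|$. We have $jh_{j+1}=\tau'(j)$, and $\tau'$ is decreasing on $[1,J]$ for small $\delta$. Thus
$$|1-\hat h|\le|\omega|\Big(1+\sum_{j\le x}jh_{j+1}\Big)+2\sum_{j>x}h_{j+1}\le(1+o(1))\,\tau(x)|\omega|.$$
The terms $j\le\varepsilon x$ contribute at most $\varepsilon|\omega|/2$ to $\psi$. For the other terms, $\tau(j)\ge\tau(\varepsilon x)=(1-o(1))\tau(x)$. So (7) and (8) give, for small $\delta$,
$$\kappa\ge(1-\varepsilon)\frac{\pi\tau(x)^2|\omega|}\Lambda,\qquad \psi\ge(1-\varepsilon)\frac{\pi|\omega|}2.$$
Uniformly on this range, then,
$$|1-\hat h|^2\le(1+o(1))\frac{2\Lambda}{\pi^2(1-\varepsilon)^2}\,\psi\kappa .$$

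Combining this with (5), (9) and $|\gamma-1|=O(\sqrt\delta)$ yields
$$\mathcal E\le(1+o(1))\frac{1+\varepsilon}{(1-\varepsilon)^2}\,\ell_1 .$$
Choose $\varepsilon$ small in terms of $\eta$. Choose blocks so long that all but a fraction $\delta$ of their slots use a beam with defect at most $\mathcal E+\delta$. Since $\delta=o(\ell_1)$, Lemma 3 proves (a). ∎

### Proof of part (b)

**Step 1: operators attached to a policy.** This step holds for any fixed $P$, and is reused in (c) and (d).

By Lemma 4, it suffices to study a finite-horizon policy on a set of slots $\mathcal T\subseteq\{1,\dots,T\}$. For $t\in\mathcal T$, add $v_t$ as a forward query at the start of slot $t$. Apply Lemma 1 to $H_{-L},W_{-L+1},\dots,W_T$.

For $1\le j\le T$, let $F_j,B_j$ be the operators belonging to $W_j$. The matrix $H_0$ is a linear combination of the earlier matrices with a unit coefficient vector. Let $F_0,B_0$ be the same combination of their operators. Define
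$$R_{jk}=\beta^{-1/2}F_j^*B_k^*,\qquad \Phi v=(R_{jk}v)_{0\le j,k\le T}.$$
By Lemma 1(iii), $\|\Phi\|\le1+o_n(1)$. Divide all $R_{jk}$ by $\max(1,\|\Phi\|)$, so that $\Phi$ is a contraction. Write $R=R_{00}$, and let $\Psi$ collect the other components of $\Phi$. Then
$$\|\Psi y\|^2\le\|y\|^2-\|Ry\|^2\quad\text{for all }y. \tag{10}$$

Parts (ii) and (iv) of Lemma 1 give two properties.

- **(P1)** $R$ maps each forward query into the span of the forward queries of earlier slots.
- **(P2)** Suppose an initial segment of the queries does not depend on $W_s$. If $j=s$ or $k=s$, then $R_{jk}$ is $o_n(1)$ on the span of the forward queries in that segment.

Let $x_t\in\mathbb R^{T+1}$ be the unit coefficient vector of $H_t$ in terms of $H_0,W_1,\dots,W_T$. Thus $x_t(0)=\rho^t$ and $x_t(s)=\sqrt\delta\rho^{t-s}$ for $1\le s\le t$. Put
$$g_t=x_t\otimes x_t,\qquad r_t=\Phi v_t-g_t\otimes v_t .$$
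With $F=\sum_jx_t(j)F_j$ and $B=\sum_jx_t(j)B_j$, we have $H_tv_t=Fv_t+B^*v_t$. Expanding the square gives
$$\|H_tv_t\|^2\le\beta+1+2\sqrt\beta\,\mathrm{Re}\langle g_t\otimes v_t,\Phi v_t\rangle+o_n(1).$$
Since $\|\Phi v_t\|\le1$, it follows that
$$\|H_tv_t\|^2\le(1+\sqrt\beta)^2-\sqrt\beta\,\|r_t\|^2+o_n(1). \tag{11}$$
The $(0,0)$ component of $r_t$ is $Rv_t-(1-\delta)^tv_t$, so
$$\|(I-R)v_t\|\le\|r_t\|+\delta t. \tag{12}$$

**Step 2: counting products by a trace.** Now let $P=1$, and set
$$M=\lceil\log(1/\delta)\rceil,\quad k=\lfloor\delta^{-1/2}/M\rfloor,\quad T=kM,\quad \mathcal T=\{M,2M,\dots,kM\}.$$
Let $\mathcal Q_s$ be the span of the forward queries up to slot $s$. Let $\mathcal K=\mathcal Q_T\ominus\mathcal Q_0$, with orthogonal projection $P_{\mathcal K}$. Then $\dim\mathcal K\le k(M+1)$.

By (P1), $\tilde R=P_{\mathcal K}R|_{\mathcal K}$ is nilpotent. Hence $Z=(I-\tilde R)^{-1}$ has trace $\dim\mathcal K$. Using (10) and $\tilde RZ=Z-I$, we get, in Frobenius norm,
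$$\|\Psi Z\|_F^2\le\|Z\|_F^2-\|Z-I\|_F^2=2\,\mathrm{Re}\,\mathrm{tr}\,Z-\dim\mathcal K=\dim\mathcal K. \tag{13}$$
The space $\mathcal Q_0$ is invariant under $R$, and $\Psi$ is $o_n(1)$ on it by (P2). Therefore
$$\Psi v_t=\Psi Z\,P_{\mathcal K}(I-R)v_t+o_n(1). \tag{14}$$

**Step 3: comparing nuclear norms.** Let $V$ be the matrix with columns $v_t$, $t\in\mathcal T$, and let $E=k^{-1}\sum_{t\in\mathcal T}\|r_t\|^2$. The nuclear norm $\|\cdot\|_*$ of a product is at most the product of the Frobenius norms. So (12)–(14) give
$$\|\Psi V\|_*\le k\sqrt{M+1}\,(\sqrt E+\delta T)+o_n(1).$$

Let $g_t'$ be $g_t$ without its $(0,0)$ entry, and let $S$ have columns $g_t'\otimes v_t$. The matrix $S-\Psi V$ has $k$ columns and Frobenius norm at most $\sqrt{kE}$. Its nuclear norm is thus at most $k\sqrt E$.

With $\alpha=(1-\delta)^M$, we have $\langle g'_{lM},g'_{l'M}\rangle=\alpha^{|l-l'|}-\alpha^{l+l'}$. Lemma 5 now gives
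$$\frac{\sqrt{1-\alpha^2}\,\alpha^k(\log k-1)}\pi\le\frac{\|S\|_*}k\le\sqrt{M+1}\,(\sqrt E+\delta T)+\sqrt E+o_n(1).$$
As $\delta\to0$, we have $M\to\infty$, $\alpha^k\to1$ and $\delta T\le\sqrt\delta$. Also $1-\alpha^2\sim2\delta M$ and $\log k\sim\frac12\log(1/\delta)$. Hence
$$E\ge(1-o(1))\,\ell_1-o_n(1).$$
Inequality (11) and Lemma 4 prove (b). ∎

### Proof of part (c)

**Converse.** Use Step 1 of part (b), with $T=\lfloor\delta^{-1/2}\rfloor$ and $\mathcal T=\{T\}$. Keep the definitions of $M$ and $\mathcal Q_s$. Write $v=v_T$, $y=(I-R)v$ and $\Psi_s=(R_{s0},R_{0s})$.

By (P1), $R^{T-s}v\in\mathcal Q_s$. The queries up to and including the forward queries of slot $s$ do not depend on $W_s$. So (P2) gives
$$\Psi_sv=\sum_{l=0}^{T-s-1}\Psi_sR^ly+o_n(1).$$
Apply Cauchy–Schwarz, sum over $s$, and telescope (10):
$$\sum_{s=1}^{T-M}\frac{\|\Psi_sv\|^2}{T-s}\le\sum_{l\ge0}\|\Psi R^ly\|^2+o_n(1)\le\|y\|^2+o_n(1).$$
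The entries $(s,0)$ and $(0,s)$ of $g_T$ have total square at least $2\delta(1-2\delta T)$. The triangle inequality and (12) therefore give
$$\sqrt{2\delta(1-2\delta T)\log(T/M)}\le(1+M^{-1/2})\|r_T\|+\delta T+o_n(1).$$
Thus $\|r_T\|^2\ge(1-o(1))\ell_\infty-o_n(1)$, where the $o(1)$ does not depend on $P$. Apply (11) and Lemma 4.

**Achievability.** We design a run of $T+1$ slots whose last beam is good. Put
$$\lambda=(1-\delta)^2,\quad \Delta=1-\lambda,\quad U_\sigma=\lambda^{\sigma(\sigma-1)/2},\quad p_\sigma=U_\sigma-U_{\sigma+1}.$$
Index the vectors by the number $\sigma=T-t$ of remaining slots, and rescale the run so that $q^{(T)}=\sqrt{U_T}\,e$. Let $y^{(\sigma)}=(1-\delta)^\sigma z^{(\sigma)}$ and $y^{(T+1)}=0$.

Obtain $q^{(\sigma-1)}$ by adding to $q^{(\sigma)}$ a deterministic nonnegative multiple of $y^{(\sigma)}-y^{(\sigma+1)}$. Choose the multiple so that the added vector has limiting squared norm $p_{\sigma-1}$.

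By Lemma 2 and downward induction, the limiting inner products for $\sigma\le\sigma'\le T$ are
$$\langle q^{(\sigma)},q^{(\sigma')}\rangle=U_{\sigma'},\qquad \langle y^{(\sigma)},y^{(\sigma')}\rangle=\lambda^{\sigma'}U_{\sigma'}=U_{\sigma'+1}.$$
Indeed, the first identity implies the second. The second makes the differences $y^{(\sigma)}-y^{(\sigma+1)}$ mutually orthogonal. They are also orthogonal to $e$, which extends the first identity by one step.

These differences sum to $z^{(0)}$, and have squared norm $p_{\sigma+1}$ for $\sigma<T$. Since $p_0=0$ and $p_1=\Delta$, the final defect tends, as $T\to\infty$, to
$$2-2\sum_{\sigma\ge1}\sqrt{p_{\sigma-1}p_{\sigma+1}}\le\Delta+4\sum_{\sigma\ge0}\big(\sqrt{p_{\sigma+1}}-\sqrt{p_\sigma}\big)^2 .$$
For $\sigma\ge1$, we have $\lambda^\sigma\le p_{\sigma+1}/p_\sigma\le1+1/\sigma$ and $p_\sigma\le\Delta\sigma U_\sigma$. Using $U_\sigma\le e^{-\Delta\sigma(\sigma-1)/2}$, the right side is at most
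$$O(\Delta)+\sum_{\sigma\ge1}U_\sigma\Big(\frac\Delta\sigma+4\Delta^3\sigma^3\Big)\le\frac\Delta2\log\frac1\Delta+O(\Delta)=(1+o(1))\,\ell_\infty .$$

Fix a large $T$. With $T+1$ processors, a new run can start in every slot, so a good beam is available in every slot after the first $T+1$. Lemma 3, with long blocks, completes the proof. ∎

### Proof of part (d)

In the proof of Lemma 4, add the age and the solver of the beam to the data that are guessed. The list of guesses remains bounded.

Place the time origin at the snapshot. It then suffices to consider a beam $v$, used in slot $d$, that was computed from at most $d$ forward queries and without any dependence on $W_1,\dots,W_d$. Apply Step 1 of part (b) to this solver run alone, with $v$ as its last query.

The forward queries span at most $d+1$ dimensions, and $R$ is nilpotent on their span by Lemma 1(ii). So $R^{d+1}v=0$, and $1\le(d+1)\|(I-R)v\|$. By (12),
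$$\|r_d\|\ge\frac1{d+1}-\delta d .$$
Also $\Psi v=o_n(1)$ by (P2), so
$$\|r_d\|^2\ge1-(1-\delta)^{2d}-o_n(1).$$
Use the first bound for $d\le\delta^{-1/3}$, and the second otherwise. In both cases $\|r_d\|^2\ge(1-o(1))\delta^{2/3}-o_n(1)$, and (11) proves (d). ∎

## Appendix B: Lemmas

**Lemma 1.** *Let $G_1,G_2,\dots$ be a fixed finite number of independent standard matrices. A procedure makes a bounded number of adaptive queries. A forward query $q$ returns every $G_jq$, and a backward query $u$ returns every $G_j^*u$. Let $\mathcal Q$ and $\mathcal U$ be the spans of the forward and backward queries. There are operators $F_j:\mathbb C^n\to\mathbb C^m$ and $B_j:\mathbb C^m\to\mathbb C^n$ with the following properties.*

*(i) $G_j=F_j+B_j^*$ on $\mathcal Q$, and $G_j^*=B_j+F_j^*$ on $\mathcal U$.*

*(ii) $B_j^*$ maps each forward query into the span of the earlier backward queries. $F_j^*$ maps each backward query into the span of the earlier forward queries.*

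*(iii) $F_j^*\Pi_iF_k=\beta_i\mathbf 1_{j=k}P_{\mathcal Q}+o_n(1)$ and $B_j^*B_k=\mathbf 1_{j=k}P_{\mathcal U}+o_n(1)$.*

*(iv) If an initial segment of the queries does not depend on $G_j$, then $B_j^*$ and $F_j^*$ are $o_n(1)$ on the spans of its forward and backward queries, respectively.*

*The error terms are uniform over procedures, which may use side information independent of the $G_j$.*

*Proof.* Orthonormalize each type of query in time order, discarding dependent ones. Call the results $\hat q$ and $\hat u$. Let $F_j\hat q$ be the part of $G_j\hat q$ orthogonal to the earlier backward queries. Let $B_j\hat u$ be the part of $G_j^*\hat u$ orthogonal to the earlier forward queries. Extend both operators by zero. Then
$$B_j^*\hat q=\sum_{\hat u\text{ before }\hat q}\hat u\,(\hat u^*G_j\hat q),$$
and the symmetric formula holds for $F_j^*\hat u$. This proves (i) and (ii). In the situation of (iv), each coefficient is $\mathcal{CN}(0,1/n)$, which proves (iv).

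By induction on the queries and Gaussian rotation invariance, the compressions of the $G_j$ to the unqueried subspaces remain independent Gaussian matrices, given all earlier answers. Thus, given the past, the vectors $F_j\hat q$ are independent over $j$. Each is centered Gaussian, with covariance $1/n$ times a projection of bounded corank.

It follows that $\|\Pi_iF_j\hat q\|^2=\beta_i+o_n(1)$. The inner product of $\Pi_iF_j\hat q$ with any earlier or conditionally independent vector of bounded norm is $o_n(1)$. The same argument applies to $B_j\hat u$, whose squared norm tends to one. There are boundedly many such vectors, so (iii) follows. ∎

**Lemma 2.** *In a run (2) of fixed length, the inner products among $e$, the $q_t$ and the $z_t$ converge in probability. Their limits are real, do not depend on $\mathbf b$, and are determined by*
$$\langle e,z_t\rangle=0,\qquad \langle z_s,z_t\rangle=(1-\delta)^{|t-s|}\langle q_s,q_t\rangle .$$
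*Moreover, with $\mathcal E_t=\lim_n\|q_t-z_t\|^2/\|q_t\|^2$,*
$$D_i(t+1)\ge(1-\delta)\beta_i\big[(1+b_i)^2-b_i\mathcal E_t\big]-o_n(1).$$

*Proof.* Append the $z_t$ as final forward queries, and apply Lemma 1 to $H_0,W_1,W_2,\dots$. Let $F_{(t)},B_{(t)}$ be the linear combinations of the operators that correspond to $H_t$. Up to $o_n(1)$,
$$F_{(s)}^*\Pi_iF_{(t)}=\beta_i\rho^{|t-s|}P_{\mathcal Q},\qquad B_{(s)}^*B_{(t)}=\rho^{|t-s|}P_{\mathcal U}.$$
Since $q_0=e$ is the first query, $B_{(t)}^*e=0$.

We claim that, up to $o_n(1)$,
$$u_t=YF_{(t)}q_t,\qquad z_t=B_{(t)}u_t .$$
Suppose this holds before slot $t$. Then $B_{(t)}^*q_t=\sum_sw_{t,s}\rho^{t-s}u_s+o_n(1)$, which is the term subtracted in the second line of (2). This proves the first identity. It implies $F_{(t)}^*u_t=\bar bq_t+o_n(1)$, which proves the second.

The stated inner products follow from $\sum_i\beta_ib_i^2=1$. Finally,
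$$H_{t+1}z_t=F_{(t+1)}z_t+\rho YF_{(t)}q_t+o_n(1).$$
So $D_i(t+1)$ converges to $\beta_i\big[1+(1-\delta)\big(b_i(2-\mathcal E_t)+b_i^2\big)\big]$, which gives the bound. ∎

**Lemma 3.** *Let $\mathcal E\le4$. Suppose that, in all but a fraction $\delta$ of the slots of a block, the beam comes from a run within that block and has defect at most $\mathcal E$. Let $\theta<(1-\delta)^2(1-c_\beta\mathcal E)$. Then, with a fine net, large $n$ and long rounds, the scheduling rule of Section IV-B stabilizes every $\mathbf a\in\theta\Gamma$.*

*Proof.* Put $d_i(\mathbf b)=(1-\delta)^2\beta_i[(1+b_i)^2-b_i\mathcal E]\ge0$. For $\mathbf b=\mathbf b(\mathbf X)$, we have $gX_i=b_i/(1+b_i)$. Apply Jensen's inequality to $x/(1+x)$, at the points $1/b_i$ with weights $\beta_ib_i^2$, omitting indices with $b_i=0$. This gives
$$g\sum_iX_i\beta_ib_i=\sum_i\frac{\beta_ib_i^2}{1+b_i}\le\frac{\bar b}{1+\bar b}.$$
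Since $\bar b\le\sqrt\beta\le1$, we have $\bar b/(1+\bar b)^2\le c_\beta$. By (1),
$$\mathbf X\cdot\mathbf d(\mathbf b(\mathbf X))\ge(1-\delta)^2(1-c_\beta\mathcal E)\chi(\mathbf X).$$
Also $\chi(\mathbf X)\ge\|\mathbf X\|\min_i\beta_i$. Hence, for some $\epsilon_0>0$ and a fine enough net, the chosen $\mathbf b$ satisfies
$$\mathbf X\cdot(\mathbf d(\mathbf b)-\mathbf a)\ge3\epsilon_0\|\mathbf X\|-\text{const}\qquad\text{for all }\mathbf a\in\theta\Gamma. \tag{15}$$

Let rounds have length $T_r$. In round $k$, let $\mathbf X_k$ be the initial backlog, $\mathbf A_k$ the total arrivals, and $\mathbf S_k(\mathbf b)$ the total service offered if $\mathbf b$ is chosen. Set
$$\xi_k=\max_{\mathbf b\text{ in the net}}\|(T_r\mathbf d(\mathbf b)-\mathbf S_k(\mathbf b))_+\|+\|\mathbf A_k-T_r\mathbf a\| .$$
This sequence is stationary and ergodic. By Lemma 2 and the boundedness of arrivals, $\mathbb E\xi_k\le\epsilon_0T_r$ for large $n$ and $T_r$.

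Componentwise, $\mathbf X_{k+1}\le(\mathbf X_k-\mathbf S_k)_++\mathbf A_k$. Expanding a square and using (15), we find a constant $C_0$ such that
$$\|\mathbf X_{k+1}\|\le\|(\mathbf X_k-T_r\mathbf d)_++T_r\mathbf a\|+\xi_k\le\max(\|\mathbf X_k\|-2\epsilon_0T_r,\,C_0)+\xi_k .$$
This is a single-queue recursion with stationary ergodic input and negative mean drift. Its solution is tight by Loynes' theorem [22]. Arrivals within a round are bounded, so $\mathbf X(t)$ is tight as well. ∎

For the next lemma, a *finite-horizon policy* starts in slot $-L+1$ and sees no backlogs. Its queries in slot $t$ are answered for each of $W_{-L+1},\dots,W_t$. It may use side information independent of the channel.

**Lemma 4.** *Fix $\delta$, $P$, a set $\mathcal T\subseteq\{1,\dots,T\}$ and a number $\Theta$. Suppose that, for each $L$ and uniformly over finite-horizon policies with $P$ processors,*
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\|H_tv_t\|^2\le\Theta+o_n(1).$$
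*Then, for every $\Theta'>\Theta$ and large $n$, no policy with $P$ processors stabilizes a vector with $\sum_ia_i\ge\Theta'$.*

*Proof.* Take any policy, and place the time origin at least $L$ slots after its start. Let $\mathcal H$ consist of the channel up to slot $-L$, all arrivals and all random seeds.

Let $H'_{-L}$ be a fresh standard matrix, and generate $H'_t$ from it with the same $W_t$. Then $H_t-H_t'=\rho^{t+L}(H_{-L}-H'_{-L})$. For $t\ge0$, therefore,
$$\mathbb E\sup_{\|v\|=1}\big|\|H_tv\|^2-\|H'_tv\|^2\big|\le\text{const}\cdot\rho^L .$$

Given $\mathcal H$, every answer received after slot $-L$ can be computed from products with the $W_s$. The only other input to the policy is the sequence of rounded backlogs. With probability tending to one, $\|H_t\|\le3$ for $-L<t\le T$. On this event, that sequence lies in an $\mathcal H$-measurable list. The size of the list is bounded independently of $n$, the policy and the time origin.

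Guessing one element of the list turns the policy into a finite-horizon policy for the channel $H'$, with side information $\mathcal H$. By a union bound, the hypothesis holds for the actual beams and the channel $H'$. The variables $\|H_t'\|^2$ are uniformly integrable.

Fix $\Theta''\in(\Theta,\Theta')$. Taking $L$ and then $n$ large, we get
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb E\|H_tv_t\|^2\le\Theta''$$
for every such time origin. Averaging over origins bounds the long-run mean sum rate by $\Theta''$.

If the queues are tight, the boundedness of arrivals gives $\mathbb E\mathbf X(t)/t\to0$. Since $\mathbf X(t)\ge\sum_{s<t}(\mathbf A(s)-\mathbf D(s))$, this forces $\sum_ia_i\le\Theta''$. ∎

**Lemma 5.** *Let $0<\alpha<1$. Let $S$ have columns $y_l\otimes v_l$, $1\le l\le k$, where the $v_l$ are unit vectors and $\langle y_l,y_{l'}\rangle=\alpha^{|l-l'|}-\alpha^{l+l'}$. Then*
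$$\|S\|_*\ge\pi^{-1}\sqrt{1-\alpha^2}\;\alpha^k\,k(\log k-1).$$

*Proof.* Let $G$ and $\Omega$ be the Gram matrices of the $y_l$ and the $v_l$. Then $S^*S=G\circ\Omega$, the entrywise product. The map $G\mapsto G\circ\Omega$ is positive and preserves both the identity and the trace. So the eigenvalues of $G\circ\Omega$ are a doubly stochastic image of those of $G$ [19]. By concavity of the square root, $\|S\|_*\ge\mathrm{tr}\sqrt G$.

We have $G=(1-\alpha^2)QQ^{\mathsf T}$, where $Q_{ll'}=\alpha^{l-l'}\mathbf 1_{l\ge l'}$. Hence $\mathrm{tr}\sqrt G=\sqrt{1-\alpha^2}\,\|Q\|_*$.

The matrix with entries $1/(\pi(l-l'+\frac12))$ has norm at most one, because it is a section of a Toeplitz operator whose symbol has modulus one. Pairing it with $Q$ gives
$$\|Q\|_*\ge\sum_{j=0}^{k-1}\frac{(k-j)\alpha^j}{\pi(j+\frac12)}\ge\frac{\alpha^k\,k(\log k-1)}\pi .\qquad∎$$

## References

[1] M. Lotfinezhad, B. Liang, and E. S. Sousa, "Dynamic control of tunable sub-optimal algorithms for scheduling of time-varying wireless networks," arXiv preprint, Mar. 2009.

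[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[3] L. Tassiulas, "Linear complexity algorithms for maximum throughput in radio networks and input queued switches," *INFOCOM*, 1998.

[4] A. Eryilmaz, R. Srikant, and J. R. Perkins, "Stable scheduling policies for fading wireless channels," *IEEE/ACM Trans. Netw.*, 2005.

[5] M. Lotfinezhad, B. Liang, and E. S. Sousa, "On stability region and delay performance of linear-memory randomized scheduling for time-varying networks," arXiv:0903.0604.

[6] S.-Y. Yun, J. Shin, and Y. Yi, "CSMA over time-varying channels: Optimality, uniqueness and limited backoff rate," arXiv:1306.2009.

[7] D. Ogbe, D. J. Love, and V. Raghavan, "Noisy beam alignment techniques for reciprocal MIMO channels," arXiv:1609.03601.

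[8] C. De Sa, B. He, I. Mitliagkas, C. Ré, and P. Xu, "Accelerated stochastic power iteration," arXiv:1707.02670.

[9] D. Bienstock, M. Jeong, A. Shukla, and S.-Y. Yun, "Robust streaming PCA," arXiv:1902.03223.

[10] D. Adil and T. Saranurak, "Decremental $(1+\epsilon)$-approximate maximum eigenvector: Dynamic power method," arXiv:2402.17929.

[11] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

[12] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[13] A. Bakshi and S. Narayanan, "Krylov methods are (nearly) optimal for low-rank approximation," *FOCS*, 2023.

[14] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

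[15] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[16] A. Montanari, "Optimization of the Sherrington–Kirkpatrick Hamiltonian," *FOCS*, 2019.

[17] M. Henzinger, J. Upadhyay, and S. Upadhyay, "Almost tight error bounds on differentially private continual counting," *SODA*, 2023.

[18] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, 1970.

[19] R. B. Bapat and V. S. Sunder, "On majorization and Schur products," *Linear Algebra Appl.*, 1985.

[20] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, 1995.

[21] Z. D. Bai and J. W. Silverstein, "No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices," *Ann. Probab.*, 1998.

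[22] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, 1962.
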